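\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bAc}{\mathbf{A}^{(c)}}
\newcommand{\bPc}{\mathbf{P}^{(c)}}
\newcommand{\hbX}{\widehat{\mathbf{X}}}
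\newcommand{\hbXc}{\widehat{\mathbf{X}}^{(c)}}
\newcommand{\rn}[1]{\|#1\|_{2\mapsto\infty}}

\begin{document}

\title{A Short Proof of the Stability of the Adjacency Spectral Embedding
under Planted Pseudo-cliques in Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In this paper, we give a short proof of a theorem of Qi and Lyzinski, which
bounds how far a planted pseudo-clique can move any vertex in the Adjacency
Spectral Embedding (ASE) of a random dot product graph. The eigenvalue equation
writes the embedding as a sum of three terms, one each for the latent positions,
the pseudo-clique and the noise, and each term is bounded in a few lines. The only
results quoted are the inequalities of Weyl and Hoeffding and the matrix Bernstein
inequality; no eigenvector perturbation theorem is needed. The argument also
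removes two of the four terms in the original bound, and it allows the size of the
pseudo-clique to be a constant fraction of the maximum expected degree. The
companion theorem on localizing the pseudo-clique follows from the same identity,
without its alignment hypothesis.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Statistical analysis of a network often begins by representing its vertices as
points in a low-dimensional space, so it matters which features of the network
survive this step. A standard test case is a planted clique, which spectral
methods can find in an Erd\H{o}s--R\'enyi$(n,1/2)$ graph once it has on the order
of $\sqrt n$ vertices \cite{AKS}. Qi and Lyzinski \cite{QL} studied this question
for the Adjacency Spectral Embedding (ASE) \cite{STFP} of a Random Dot Product
Graph (RDPG) \cite{YS,survey}. They plant a pseudo-clique by adding one latent
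dimension to the model. Their main theorem bounds the resulting displacement of
every embedded vertex when the graph is still embedded in the original dimension.
In dense graphs the displacement vanishes even for pseudo-cliques much larger than
$\sqrt n$.

The proof in \cite{QL} follows the row-wise analysis of the ASE developed in
\cite{perfect,survey,CTP}. It compares the eigenvectors of the adjacency matrix
with those of the edge probability matrix by the Davis--Kahan theorem, shows that
the rotation aligning them nearly commutes with three different powers of the
eigenvalue matrices, and then bounds a nested expansion of the error.

Here we prove the theorem, in a stronger form (Theorem~\ref{thm:main}), without
comparing eigenvectors at all. The eigenvalue equation expresses the embedding as
$\bX\bM$ plus two error terms, where $\bX$ holds the latent positions and $\bM$ is
an explicit square matrix. A one-line computation of $\bM^\top\bM$ shows that
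$\bM$ is nearly orthogonal. The error due to the pseudo-clique is bounded by a
small multiple of the largest row of the embedding, so it can be absorbed into the
quantity being estimated. The error due to the noise is bounded by using the
eigenvalue equation a second time.

These devices have precedents. Aligning principal components by a data-dependent
matrix read off from the eigenvalue equation is standard for factor models; see
Bai and Ng \cite{BN}, and Fan, Liao and Mincheva \cite{FLM} for the near
orthogonality of that matrix. Reusing the eigenvalue equation is the first step of
the Neumann series arguments of Eldridge, Belkin and Wang \cite{EBW} and of Cape,
Tang and Priebe \cite{CTP2}. Perturbations with small absolute row sums are
treated in \cite{FWZ,CTP,DS}. Our two probabilistic inputs, a spectral norm bound
and Hoeffding's inequality along a row, are those used by Lyzinski et al.\
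\cite{perfect} for graphs with nothing planted. Our contribution is to combine
these ideas directly at the level of the embedding, where they make the
perturbation theory unnecessary. Section~\ref{app:compare} compares this route
with the existing ones.

\vspace{2mm}
\noindent{\bf Notation:} We write $\bF_{i,\bullet}$ for the $i$-th row of a matrix
$\bF$, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a
matrix. The Frobenius norm is $\|\bF\|_F$, the largest absolute row sum is
$\|\bF\|_\infty$, and $\rn{\bF}=\max_i\|\bF_{i,\bullet}\|$. We use without comment
the elementary inequalities
\[
\rn{\bF}\le\|\bF\|,\qquad
\rn{\bF\bG}\le\rn{\bF}\|\bG\|,\qquad
\rn{\bF\bG}\le\|\bF\|_\infty\rn{\bG},
\]
and $\|\bF\|\le\|\bF\|_\infty$ for symmetric $\bF$. The $k$-th largest eigenvalue
of a symmetric $\bF$ is $\lambda_k(\bF)$. The symbols $O,o,\Omega,\omega,\Theta$
refer to $n\to\infty$, and dependence on $n$ is suppressed. Implied constants
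depend only on the fixed dimension $d$ and on the constants $c_0,\dots,c_3$ in the
hypotheses.

\section{Planted pseudo-cliques in RDPGs}

We first recall the model and the planting mechanism of \cite{QL}.

\begin{defn}[Random Dot Product Graph \cite{YS}]
Let $\bX\in\RR^{n\times d}$ be such that all entries of $\bP=\bX\bX^\top$ lie in
$[0,1]$. We write $\bA\sim\mathrm{RDPG}(\bX)$ if $\bA$ is symmetric with zero
diagonal and the entries $\bA_{ij}$, $i<j$, are independent
$\mathrm{Bernoulli}(\bP_{ij})$ variables.
\end{defn}

Fix a set $\cC$ of $\alpha$ vertices, and define $\bV\in[0,1]^n$ by
\[
\bV_i=\begin{cases}\sqrt{1-\|\bX_{i,\bullet}\|^2}&\text{if }i\in\cC,\\
0&\text{otherwise.}\end{cases}
\]
The graph with a pseudo-clique planted on $\cC$ is
$\bAc\sim\mathrm{RDPG}([\bX\,|\,\bV])$. Its edge probability matrix is
\[
\bPc=\bP+\bH,\qquad\text{where }\bH=\bV\bV^\top .
\]
We make no assumption on the joint law of $\bA$ and $\bAc$. Throughout,
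\[
\delta=\max_i\sum_{j}\bP_{ij},\qquad \lambda=\lambda_d(\bP),
\]
and the columns of $\bU_\bP\in\RR^{n\times d}$ are orthonormal eigenvectors for
the $d$ largest eigenvalues of $\bP$.

\subsection{Stability and localization for the Adjacency Spectral Embedding}

\begin{defn}[Adjacency Spectral Embedding \cite{STFP}]
Let $\bS_\bA$ be the diagonal matrix of the $d$ largest eigenvalues of
$|\bA|=(\bA^\top\bA)^{1/2}$, and let the columns of $\bU_\bA$ be corresponding
orthonormal eigenvectors. Then $\mathrm{ASE}(\bA,d)=\bU_\bA\bS_\bA^{1/2}$.
\end{defn}

Our main result, proven in Appendix~\ref{sec:pfmain}, is the following.

\begin{theorem}
\label{thm:main}
Consider a sequence of graphs $\bA\sim\mathrm{RDPG}(\bX)$ on $n$ vertices, with
$\bAc$ as above. Assume that there are constants $c_0,c_2>0$ such that, for all
large $n$,
\begin{itemize}
\item[i.] $\bX$ has rank $d$;
\item[ii.] $\delta=\omega(\log n)$;
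\item[iii.] $\lambda\ge c_0\delta$;
\item[iv.] $\rn{\bU_\bP}\le c_2\sqrt{d/n}$.
\end{itemize}
Suppose that $\alpha\le\lambda/4$, and let $\hbXc=\mathrm{ASE}(\bAc,d)$ and
$\hbX=\mathrm{ASE}(\bA,d)$. Then for all large $n$, with probability at least
$1-n^{-2}$, there are orthogonal $\bW_1,\bW_2\in\RR^{d\times d}$ such that
\begin{equation}
\label{eq:main}
\rn{\hbXc\bW_1-\hbX\bW_2}
=O\left(\frac{\log n}{\sqrt\delta}+\frac{\alpha}{\sqrt{n\delta}}\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem 1]{QL}. That theorem
assumes i.\ and iii., that $\delta\ge\log^{4+a}n$ for some $a>0$, that all entries
of some rotation of $\bU_\bP$ have absolute value between $c_1/\sqrt n$ and
$c_2/\sqrt n$, and that $\alpha=o(\delta^{5/6})$. These hypotheses imply ours. Its
conclusion, with the same probability, is the bound
\begin{equation}
\label{eq:QL}
O\left(\frac{\alpha^3}{\delta^{5/2}}+\frac{\alpha^2}{\delta^2}
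+\frac{\log n}{\sqrt\delta}+\frac{\alpha}{\sqrt{n\delta}}\right),
\end{equation}
of which Eq.~\eqref{eq:main} retains only the last two terms.\footnote{We refer to
the revised version of \cite{QL}. An earlier arXiv version assumes
$\alpha=o(\delta^{3/4})$ and obtains
$O(\log^2 n/\sqrt\delta+\alpha/\sqrt{n\delta}+\alpha^2/\delta^{3/2})$, which also
follows from Eq.~\eqref{eq:main}.} In particular, when $\delta=\Theta(n)$ the two
embeddings agree up to $o(1)$ at every vertex for all $\alpha=o(n)$.

\begin{rem}
The proof uses only that $\bH$ is symmetric and vanishes outside $\cC\times\cC$,
and that $\bAc$ has independent edges with probability matrix
$\bP+\bH\in[0,1]^{n\times n}$. Theorem~\ref{thm:main} therefore also holds for a
true planted clique, and for several disjoint pseudo-cliques of total size
$\alpha$.
\end{rem}

The same argument identifies the leading term of the displacement. This gives the
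following converse, proven in Appendix~\ref{sec:pfloc}, which shows that the term
$\alpha/\sqrt{n\delta}$ in Eq.~\eqref{eq:main} cannot be improved.

\begin{theorem}
\label{thm:loc}
In the setting of Theorem~\ref{thm:main}, suppose that
$\alpha=\omega(\sqrt n\log n)$ and $\alpha=o(\delta)$. Suppose also that there are
constants $c_1,c_3>0$ with $\|(\bU_\bP)_{i,\bullet}\|\ge c_1/\sqrt n$ and
$\bV_i\ge c_3$ for all $i\in\cC$. Then for all large $n$, with probability at least
$1-n^{-2}$, there are orthogonal $\bW_1,\bW_2$ such that, uniformly in $i$,
\[
\big\|[\hbXc\bW_1-\hbX\bW_2]_{i,\bullet}\big\|=
\begin{cases}
\Theta\big(\alpha/\sqrt{n\delta}\big)&\text{if }i\in\cC,\\
o\big(\alpha/\sqrt{n\delta}\big)&\text{if }i\notin\cC.
\end{cases}
\]
\end{theorem}

Thus the $\alpha$ largest rows of the difference are exactly those indexed by
$\cC$. This is the conclusion of \cite[Theorem 2]{QL}, which requires in addition
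that $\delta=\Theta(n)$, that $\alpha=o(n^{3/4})$, and that the pseudo-clique be
aligned with $\bP$, a sign condition on the rows of $\bU_\bP$ indexed by $\cC$.

\section{Conclusion}

Both ASE theorems of \cite{QL} follow from one three-term identity,
Eq.~\eqref{eq:key} below, in which the pseudo-clique is measured by its row sums
and the noise by concentration. We have not revisited the results of \cite{QL} on
the Graph Encoder Embedding, whose proofs are already direct applications of
Hoeffding's inequality. Nor have we tried to sharpen the noise term
$\log n/\sqrt\delta$; finer row-wise estimates of the noise in sparse graphs are
available by leave-one-out and resolvent methods \cite{AFWZ,LWW}.

\section{Appendix}

This appendix proves both theorems. We take $n$ large throughout, and we quote
three standard inequalities.
\begin{itemize}
\item \emph{Weyl} \cite[Section 4.3]{HJ}. For symmetric $\bF,\bG$ and every $k$,
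$|\lambda_k(\bF)-\lambda_k(\bG)|\le\|\bF-\bG\|$.
\item \emph{Hoeffding} \cite[Theorem 2]{Hoeffding}. If the $\xi_k$ are independent
centered Bernoulli variables and $z$ is a fixed vector, then
$\mathbb P(|\sum_k\xi_kz_k|>t\|z\|)\le2e^{-2t^2}$ for $t>0$.
\item \emph{Matrix Bernstein} \cite[Theorem 1.4]{Tropp}. If the $\bZ_k$ are
independent, centered, symmetric $n\times n$ matrices with $\|\bZ_k\|\le1$ and
$\|\sum_k\mathbb E\bZ_k^2\|\le v$, then
$\mathbb P(\|\sum_k\bZ_k\|>t)\le2n\exp\{-t^2/(2v+2t/3)\}$ for $t>0$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:pfmain}

Write $\bAc=\bP+\bH+\bE$, so that $\bE=\bAc-\bPc$ is the noise. The matrix $\bH$
is supported on $\cC\times\cC$ and its entries have absolute value at most $1$, so
$\|\bH\|$, $\|\bH\|_F$ and $\|\bH\|_\infty$ are all at most $\alpha$. Also
$4\alpha\le\lambda\le\|\bP\|\le\delta\le n$. Together with i.\ and iv., this gives
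\[
\|\bPc\|_\infty\le2\delta,\qquad
\|\bPc\|_F\le2\sqrt d\,\delta,\qquad
x:=\rn{\bX}=\max_i\sqrt{\bP_{ii}}\le\sqrt\delta\,\rn{\bU_\bP}
=O\big(\sqrt{\delta/n}\big).
\]

\subsubsection{Bounding the noise}

We claim that, with probability at least $1-4n^{-4}$,
\begin{equation}
\label{eq:noise}
\|\bE\|\le6\sqrt{\delta\log n}
\qquad\text{and}\qquad
\rn{\bE\bAc}=O(\delta\log n).
\end{equation}
Apply the matrix Bernstein inequality to the matrices
$\bE_{ij}(e_ie_j^\top+e_je_i^\top)$, $i<j$, where the $e_i$ are the standard basis
vectors. Their expected squares sum to a diagonal matrix with entries at most
$2\delta$, so $t=5\sqrt{\delta\log n}\le\delta$ gives failure probability at most
$2n^{-4}$. The diagonal of $\bE$ adds at most $1$ to the norm, and the first bound
follows.

Next apply Hoeffding's inequality with $t=2\sqrt{\log n}$ to the off-diagonal
entries of each row of $\bE$ and to each column $z$ of $\bPc$. Since
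$|\bE_{ii}z_i|\le\|z\|$, we get $|(\bE z)_i|\le3\sqrt{\log n}\,\|z\|$ for all $n^2$
pairs $(i,z)$, with failure probability at most $2n^{-6}$. Summing squares over
the columns gives $\rn{\bE\bPc}\le3\sqrt{\log n}\,\|\bPc\|_F$. The second bound
now follows from $\rn{\bE\bAc}\le\rn{\bE\bPc}+\|\bE\|^2$.

From here on we work on the event in Eq.~\eqref{eq:noise}.

\subsubsection{Decomposing the embedding}

By ii.\ and iii., $\|\bAc-\bP\|\le\alpha+\|\bE\|\le\lambda/3$. Weyl's inequality
shows that $d$ eigenvalues of $\bAc$ lie in $[2\lambda/3,2\delta]$ and that the
others lie in $[-\lambda/3,\lambda/3]$. The ASE therefore selects the former, and
$\bY:=\hbXc$ and $\bS:=\bS_{\bAc}$ satisfy
\[
\bAc\bY=\bY\bS,\qquad \bY^\top\bY=\bS,\qquad \|\bS^{-1}\|\le2/\lambda .
\]
In particular $\|\bY\bS^{-k}\|\le(2/\lambda)^{k-1/2}$ for $k=1,2$. Expand
$\bY=(\bP+\bH+\bE)\bY\bS^{-1}$, and substitute $\bY=\bAc\bY\bS^{-1}$ once more in
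the last term. This gives
\begin{equation}
\label{eq:key}
\bY=\bX\bM+\bH\bY\bS^{-1}+\bE\bAc\bY\bS^{-2},
\qquad\text{where }\bM:=\bX^\top\bY\bS^{-1}\in\RR^{d\times d}.
\end{equation}

\subsubsection{Bounding the three terms of Eq.~\eqref{eq:key}}

Since $\bS^{-1}\bY^\top\bAc\bY\bS^{-1}=\bI$, we have
\begin{equation}
\label{eq:gram}
\bI-\bM^\top\bM=(\bY\bS^{-1})^\top(\bH+\bE)(\bY\bS^{-1}).
\end{equation}
Let $\bW$ be the orthogonal matrix obtained from a singular value decomposition of
$\bM$ by replacing each singular value by $1$. As $|\sigma-1|\le|\sigma^2-1|$ for
$\sigma\ge0$, we have $\|\bM-\bW\|\le\|\bI-\bM^\top\bM\|$, and so
\begin{equation}
\label{eq:t1}
\rn{\bX\bM-\bX\bW}\le\frac{2(\alpha+\|\bE\|)}{\lambda}\,x .
\end{equation}
Put $r:=\rn{\bY-\bX\bW}$, so that $\rn{\bY}\le x+r$. The other two terms satisfy
\begin{align}
\rn{\bH\bY\bS^{-1}}&\le\|\bH\|_\infty\rn{\bY}\|\bS^{-1}\|
\le\frac{2\alpha}{\lambda}(x+r)\le\frac{2\alpha}{\lambda}\,x+\frac r2,
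\label{eq:t2}\\
\rn{\bE\bAc\bY\bS^{-2}}&\le\rn{\bE\bAc}\,(2/\lambda)^{3/2}
=O\left(\frac{\log n}{\sqrt\delta}\right).
\label{eq:t3}
\end{align}

\subsubsection{Completing the proof}

Add Eqs.~\eqref{eq:t1}--\eqref{eq:t3} and move $r/2$ to the left-hand side. Since
$x/\lambda=O(1/\sqrt{n\delta})$ and $\|\bE\|\le6\sqrt{n\log n}$,
\begin{equation}
\label{eq:r}
\rn{\hbXc-\bX\bW}=r\le\frac{8\alpha+4\|\bE\|}{\lambda}\,x
+O\left(\frac{\log n}{\sqrt\delta}\right)
=O\left(\frac{\alpha}{\sqrt{n\delta}}+\frac{\log n}{\sqrt\delta}\right).
\end{equation}
The case $\cC=\emptyset$ of what we have just proved gives, with probability at
least $1-4n^{-4}$, an orthogonal $\bW'$ with
\begin{equation}
\label{eq:clean}
\rn{\hbX-\bX\bW'}=O\big(\log n/\sqrt\delta\big).
\end{equation}
Both bounds hold with probability at least $1-8n^{-4}\ge1-n^{-2}$. The triangle
inequality then gives Eq.~\eqref{eq:main} with $\bW_1=\bW^\top$ and
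$\bW_2=(\bW')^\top$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:loc}}
\label{sec:pfloc}

We keep the notation, the events and the matrices $\bW_1,\bW_2$ of the preceding
proof. Put $\rho=\sqrt{\delta/n}\le1$ and
$\tau=\alpha/\sqrt{n\delta}=\alpha\rho/\delta$. The hypotheses on $\alpha$ say that
$\log n/\sqrt\delta=o(\tau)$ and $\tau=o(\rho)$. Hence $r=o(\rho)$ by
Eq.~\eqref{eq:r}. We show that the middle term of Eq.~\eqref{eq:key} is the
dominant error.

Let $\bQ$ be the principal submatrix of $\bP$ on $\cC$. It is positive
semidefinite of rank at most $d$, its entries lie in $[0,x^2]$, and its diagonal
entries are at least $\lambda c_1^2/n=\Omega(\rho^2)$. Since $x=O(\rho)$, the
Cauchy--Schwarz inequality for the eigenvalues of $\bQ$ gives
\[
\alpha^2x^2\ge\|\bV^\top\bX\|^2=\sum_{j,k\in\cC}\bV_j\bV_k\bQ_{jk}
\ge\frac{c_3^2\|\bQ\|_F^2}{x^2}
\ge\frac{c_3^2(\operatorname{tr}\bQ)^2}{d\,x^2}=\Omega(\alpha^2\rho^2).
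\]
Moreover $\|\bV^\top(\bY-\bX\bW)\|\le\alpha r=o(\alpha\rho)$, so
$\|\bV^\top\bY\|=\Theta(\alpha\rho)$. The diagonal entries of $\bS$ are
$\Theta(\delta)$, and therefore $\|\bV^\top\bY\bS^{-1}\|=\Theta(\tau)$. Row $i$ of
$\bH\bY\bS^{-1}$ equals $\bV_i\,\bV^\top\bY\bS^{-1}$. It thus has norm
$\Theta(\tau)$ for $i\in\cC$, and it vanishes for $i\notin\cC$.

For the remaining terms, Eq.~\eqref{eq:gram} with $\bH=\bV\bV^\top$ yields
\[
\|\bM-\bW\|\le\|\bV^\top\bY\bS^{-1}\|^2+\frac{2\|\bE\|}{\lambda}
=O\left(\tau^2+\sqrt{\frac{\log n}{\delta}}\right)=o(\tau).
\]
As $x\le1$, this gives $\rn{\bX(\bM-\bW)}=o(\tau)$. The bounds in
Eqs.~\eqref{eq:t3} and \eqref{eq:clean} are also $o(\tau)$. By
Eq.~\eqref{eq:key}, then,
\[
\rn{\hbXc\bW_1-\hbX\bW_2-\bH\bY\bS^{-1}\bW_1}=o(\tau),
\]
and the theorem follows because $\bW_1$ preserves row norms. \hfill$\square$

\section{Comparison with existing proofs}
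\label{app:compare}

In the proof above, Eq.~\eqref{eq:gram} does the work that in \cite{QL} falls to
two forms of the Davis--Kahan theorem and to the approximate commutation relations
for $\bS$, $\bS^{1/2}$ and $\bS^{-1/2}$. Eqs.~\eqref{eq:key}, \eqref{eq:t2} and
\eqref{eq:t3} replace a five-term expansion, one term of which is expanded three
more times, starting from the decomposition of \cite{CTP}. The bound for the clean
graph, which \cite{QL} imports from \cite[Theorem 26]{survey}, is here the special
case $\cC=\emptyset$. For that special case a short proof was given in
\cite{perfect}. It assumes that the nonzero eigenvalues of $\bP$ are separated
from one another, and it quotes an eigenvector perturbation bound and two further
lemmas from earlier work.

One might instead hope to quote a general deterministic $2\mapsto\infty$ bound,
such as \cite[Theorem 2]{Pensky}, for the perturbation $\bAc-\bP$. That bound
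contains the term $\|\bAc-\bP\|\,\rn{\bAc-\bP}/\lambda^2$, which contributes order
$\alpha/\delta$ once the eigenvectors are scaled by $\sqrt\delta$. This is too weak
for Eq.~\eqref{eq:QL}: with $\delta=n^{3/4}$ and $\alpha=n^{1/2}$ it equals
$n^{-1/4}$, whereas Eq.~\eqref{eq:QL} is $O(n^{-3/8}\log n)$. Bounds in terms of
absolute row sums, such as \cite[Theorem 4.2]{CTP}, suit $\bH$ but not $\bE$, whose
absolute row sums are typically of order $\delta$. Treating $\bH$ and $\bE$ in two
stages would call on two perturbation theorems, and one would still have to pass
from eigenvectors to the scaled embedding. Eq.~\eqref{eq:key} separates the two
perturbations in a single step, and it is already a statement about the scaled
embedding.

\end{document}
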